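\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\TT{\mathbb{T}}
\def\PP{\mathbb{P}}
\def\bH{{\bm H}}
\def\bT{{\bm T}}
\def\bP{{\bm P}}
\def\cD{\mathcal{D}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator*{\Res}{Res}

\title{Exact maximal Chern numbers for nearest-neighbor hopping\\ of given rank and for linear band crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

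\begin{abstract}
We bound the Chern number of every translation-invariant, finite-range, two-dimensional free-fermion Hamiltonian with a spectral gap at the Fermi energy. The bound depends on neither the gap nor the hopping strengths. On the square lattice, with nearest-neighbor hopping matrices of ranks at most $r_x,r_y\ge1$ and any number of orbitals, the Chern numbers that occur are \emph{exactly} the integers of modulus at most $r_xr_y+(r_x-1)(r_y-1)$. For a linear crossing of an even number $d$ of bands in three dimensions, with no zero-energy states away from the crossing, the largest topological charge is \emph{exactly} $\frac12(d-1)(d-2)+1$. For $d$ bands and hopping ranges $R_x,R_y\geq1$, the largest Chern number lies between $(\frac32-O(1/d))d^2R_xR_y$ and $2d^2R_xR_y$. The upper bounds come from a \emph{current-reversing symmetry} of the evanescent Bloch waves of a generic insulator. This symmetry is a rational function of the lattice translations, and its degree is controlled by the genus of the complex Fermi curve.
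\end{abstract}

\section{Introduction}

Banded block-Toeplitz matrices with two levels are the single-particle Hamiltonians of clean planar crystals. When the Fermi energy lies in a bulk gap, such a Hamiltonian carries an integer, the Chern number. It measures the Hall conductance \cite{TKNN} and, by the bulk-boundary correspondence, the net number of chiral modes on an edge \cite{Hatsugai,KRS,PS}. This paper asks how large that integer can be when only the pattern of the hopping is known.

Our starting point is the work of Cobanera, Alase, Ortiz and Viola \cite{CAOV}. They solve a chain with arbitrary boundary conditions in two steps. A bulk equation is solved by means of non-unitary representations of the translation group, and a small boundary matrix then selects the eigenvectors. They close by asking whether this non-unitary symmetry could supply a principle behind the bulk-boundary correspondence, and how it would relate to the topological classification. We give one answer for Chern insulators. In two dimensions the bulk solutions at the Fermi energy are labelled by a complex curve, and every rational function on that curve acts on them as a symmetry. For a generic insulator one of these symmetries reverses all currents. It turns the open boundary condition into a loop of boundary conditions whose winding number is twice the Chern number, up to sign.

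This principle leads to three results. In each, the Hamiltonian is Hermitian and translation-invariant, and the Fermi energy is zero.

\smallskip
$\bullet$ {\bf Problem I:} \emph{Find the largest Chern number for given ranks of the hopping matrices.}
Let the Bloch Hamiltonian $h_0+(h_xe^{ik_x}+h_ye^{ik_y}+\text{h.c.})$ be invertible for all $k$, with $\rank h_x\le r_x$ and $\rank h_y\le r_y$, where $r_x,r_y\ge1$. This holds, for instance, for a gapped crystal whose adjacent cells are joined by $r_x$ and $r_y$ bonds. We prove that
\begin{equation}\label{eq:main}
|\Ch|\le r_xr_y+(r_x-1)(r_y-1),
\end{equation}
whatever the cell contains, and that every integer allowed by Eq.~\eqref{eq:main} occurs. The upper bound extends to arbitrary hopping vectors (Theorem~\ref{thm:ranks}).

$\bullet$ {\bf Problem II:} \emph{Find the largest charge of a linear band crossing.}
Let $q_0A_0+q_1A_1+q_2A_2$ be a $d\times d$ Hamiltonian that is invertible for all real $q\ne0$; this forces $d$ to be even. We prove that the largest possible Chern number on the unit sphere is $\frac12(d-1)(d-2)+1$ (Theorem~\ref{thm:sphere}). Spin matrices, which underlie the standard models of multifold fermions \cite{Bradlyn}, give $d^2/4$. They are therefore not optimal for $d\ge6$.

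$\bullet$ {\bf Problem III:} \emph{Find the largest Chern number for $d$ bands and a given hopping range.}
For gapped models we determine this number up to a factor that tends to $4/3$ as $d\to\infty$, uniformly in the ranges $R_x,R_y$ (Theorem~\ref{thm:range}). We do not obtain its exact value in general. For nearest-neighbor hopping on the square lattice, our upper bound is $(d-1)^2$.

\smallskip
Earlier bounds are of two kinds. Those derived from sum rules or from the Berry curvature allow any number of bands, but deteriorate as the gap closes \cite{OnishiFu,PSS}. Gap-independent results concern two bands, where the Chern number is the degree of a map into the sphere and can be read off from Dirac points \cite{Sticlet}. The classical theorem of this type is Khovanskii's bound on the index of a polynomial vector field \cite{KhIndex}. The closest recent work is that of Arriagada Cort\'es and Juri\v ci\'c \cite{ACJ}, who obtain sharp maxima of this kind through the thirteenth shell of neighbors. With more bands there is no such map, and we know of no earlier sharp bound.

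Several of our tools are borrowed. The description of edge modes by Lagrangian subspaces follows Ref.~\cite{ASV}. The symmetry is built from a theorem of Witt on real curves without real points \cite{Witt}, by a standard argument with quaternionic line bundles \cite{GrossHarris}. Hermitian matrix pencils were related to line bundles on real curves by Vinnikov \cite{Vinnikov}. Our extremal models are perturbations of a doubled rational Harnack curve \cite{KO}. The idea of using the solitary points of such a curve to prove a degree bound sharp comes from work on sums of squares by Blekherman, Smith and Velasco \cite{BSV}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:structure} constructs the symmetry and derives the general upper bound, and Sec.~\ref{sec:extremal} builds the extremal insulators. Problems I and III are treated in Sec.~\ref{sec:app}, and Problem II in the Appendix.

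\section{Preliminaries}\label{sec:prelim}

We write $\TT$ for the unit circle, $\C^*=\C\setminus\{0\}$, and $(z,w)=(e^{ik_x},e^{ik_y})$. Inner products are antilinear in the first argument.

\subsection{Insulators and their shapes}

\begin{defn}
An \emph{insulator} with $d$ bands is a $d\times d$ matrix Laurent polynomial
$H(z,w)=\sum_{v\in\Z^2}h_vz^{v_x}w^{v_y}$
that is Hermitian and invertible at every point of $\TT^2$. Its \emph{Chern number} $\Ch(H)$ is the first Chern number of the bundle of negative spectral subspaces of $H$ over $\TT^2$.
\end{defn}

The Chern number is unchanged by small perturbations, by congruences $H\mapsto GHG^\dagger$ with constant invertible $G$, and by adding a constant invertible block. Also $\Ch(-H)=-\Ch(H)$. In order to treat restrictions on rank and on range together, we give each orbital a spatial extent and allow hopping only between orbitals that overlap.

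\begin{defn}
A \emph{shape} is a list $\Delta_1,\dots,\Delta_d$ of compact convex polygons in $\R^2$, possibly points or segments, with three properties. Each difference set $\Delta_i-\Delta_j$ has integer vertices and contains $0$. The projection of $\Delta_i$ to the vertical axis is an interval $[0,b_i]$. The polygon
\[
\cP\equiv\sum_{i=1}^d(\Delta_i-\Delta_i)
\]
has non-empty interior. The \emph{genus} $g$ of the shape is the number of lattice points in the interior of $\cP$. A matrix $H$ \emph{has this shape} if the exponents of each entry $H_{ij}$ lie in $\Delta_i-\Delta_j$.
\end{defn}

The $b_i$ are integers, and we put $r\equiv\sum_ib_i\ge1$. The exponents of $F\equiv\det H$ lie in $\cP$. The \emph{leading coefficients} $H^\pm(z)$ are defined by
\begin{equation}\label{eq:leading}
\begin{aligned}
H&=\diag(w^{b_i})\,\big(H^+(z)+O(w^{-1})\big), && w\to\infty,\\
H&=\big(H^-(z)+O(w)\big)\,\diag(w^{-b_i}), && w\to0.
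\end{aligned}
\end{equation}
For an insulator, $H^-(z)=H^+(z)^\dagger$ on $\TT$.

\subsection{The complex Fermi curve}

Call $H$ \emph{generic} if the following hold:
\begin{itemize}
\item[(a)] $F$ has Newton polygon $\cP$, and its edge polynomials have no multiple roots in $\C^*$;
\item[(b)] $dF\ne0$ on $\Sigma^\circ\equiv\{F=0\}\subset(\C^*)^2$;
\item[(c)] $\det H^+$ and $\det H^-$ have no common zero in $\C^*$.
\end{itemize}
For an insulator, (c) implies that $H^\pm(z)$ are invertible on $\TT$.

\begin{lem}\label{lem:generic}
Generic insulators are dense among the insulators of a given shape.
\end{lem}
\begin{proof}
Consider the complex vector space of all matrices of that shape. Those that are Hermitian on $\TT^2$ make up a real form of it. So it suffices to show that each condition holds off a proper algebraic subset.

Condition (a) is Zariski open, and a general diagonal matrix satisfies it. The space contains all constant matrices, so by the Bertini--Sard theorem a general $H$ is transverse to the manifolds of matrices of fixed rank. Corank two or more has codimension at least four and is missed, and (b) follows.

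For (c), fix $z\in\C^*$. The maps $H\mapsto H^\pm(z)$ are linear and onto, so $\det H^\pm(z)$ are irreducible polynomials in the coefficients of $H$. They are not proportional, since only $\det H^+(z)$ involves coefficients of positive powers of $w$. Their common zero set has codimension two, and its union over $z$ has codimension at least one.
\end{proof}

For generic $H$, let $\Sigma$ be the smooth compactification of $\Sigma^\circ$, the \emph{complex Fermi curve}. We use the following standard facts \cite{KhGenus}. The curve $\Sigma$ is connected and has genus $g$. The form
\[
\Omega\equiv\frac{dz}{z\,w\,\partial_wF}
\]
is holomorphic on $\Sigma^\circ$. Each point of $\Sigma\setminus\Sigma^\circ$ belongs to an edge of $\cP$. If $\mathbf n$ is the primitive inner normal of that edge, then at this point
\begin{equation}\label{eq:orders}
\operatorname{ord}\,z^{v_x}w^{v_y}=\mathbf n\cdot v,\qquad
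\operatorname{ord}\,\Omega=-1-\min_{v\in\cP}\mathbf n\cdot v .
\end{equation}
If $H$ is an insulator, $(z,w)\mapsto(1/\bar z,1/\bar w)$ extends to an antiholomorphic involution $p\mapsto\bar p$ of $\Sigma$. It has \emph{no fixed points}: the gap excludes them in $\Sigma^\circ$, and at infinity the involution sends $\mathbf n$ to $-\mathbf n$.

\subsection{Loops of Lagrangian subspaces}

Give $\C^r\oplus\C^r$ the Hermitian form $J=\langle\xi_+,\xi_+'\rangle-\langle\xi_-,\xi_-'\rangle$. A \emph{Lagrangian} is an $r$-dimensional subspace on which $J$ vanishes, that is, a graph $\xi_-=U\xi_+$ with $U$ unitary. For a loop $\Lambda$ of Lagrangians, $\wind\Lambda$ denotes the winding number of $\det U$.

\begin{lem}\label{lem:lagr}
Let $\Lambda(z)$, $z\in\TT$, be a loop of Lagrangians, and let $\cD$ be a fixed Lagrangian.
\begin{itemize}
\item[(i)] If a loop of linear maps $\Phi(z)$ reverses the sign of $J$ and preserves $\Lambda(z)$, then $\wind(\Phi\cD)=2\wind\Lambda$.
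\item[(ii)] If $\Lambda$ is real-analytic and $\delta=\min_z\dim(\Lambda(z)\cap\cD)$, then
$|\wind\Lambda|\le\sum_z\big(\dim(\Lambda(z)\cap\cD)-\delta\big)$.
\end{itemize}
\end{lem}
\begin{proof}
(i) The blocks of $\Phi$ obey $\Phi_{12}\Phi_{12}^\dagger=1+\Phi_{11}\Phi_{11}^\dagger$ and $\Phi_{21}\Phi_{21}^\dagger=1+\Phi_{22}\Phi_{22}^\dagger$. The graph of $U$ is mapped to the graph of $(\Phi_{21}+\Phi_{22}U)(\Phi_{11}+\Phi_{12}U)^{-1}$. Both factors stay invertible when $\Phi_{11}$ and $\Phi_{22}$ are scaled to zero. Hence $\wind(\Phi\Lambda')+\wind\Lambda'$ takes the same value for all loops $\Lambda'$. Compare $\Lambda'=\Lambda$ with $\Lambda'=\cD$.

(ii) The dimension of $\Lambda\cap\cD$ is the multiplicity of $1$ as an eigenvalue of $U_\cD^{-1}U_\Lambda$. By Rellich's theorem the eigenvalues are locally analytic. The winding number is the net number of passages through $1$ of those that are not identically $1$.
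\end{proof}

\section{Structural characterization of the Chern number}\label{sec:structure}

Until Theorem~\ref{thm:genus}, $H$ is a generic insulator of a fixed shape.

\subsection{The bulk and boundary equations}

For $z\in\TT$, let $\bH=H(z,\bT)$ act on all sequences $\psi=\{\psi_{i,y}\}$, with $1\le i\le d$ and $y\in\Z$. Here $(\bT\psi)_{i,y}=\psi_{i,y+1}$. For small real $\epsilon$, let $\cS\equiv\Ker(\bH-\epsilon)$ be the solution space of the bulk equation.

By Ref.~\cite[Sec.~3.2]{CAOV}, each non-zero root $w$ of $\det(H(z,w)-\epsilon)$, of multiplicity $s$, contributes $s$ independent solutions of the form $w^y$ times a polynomial in $y$, and these span $\cS$. Thus $\dim\cS=2r$, and no non-zero solution vanishes on a half-line. The roots avoid $\TT$ and are symmetric under $w\mapsto1/\bar w$. So the solutions that decay as $y\to+\infty$ form an $r$-dimensional subspace $\Lambda(z,\epsilon)$. Both spaces depend analytically on $(z,\epsilon)$, being spanned by contour integrals of $w^y(H-\epsilon)^{-1}$ applied to vector polynomials \cite{GLR}.

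Let $\bP$ be the projector onto $y\ge1$, and define the \emph{boundary layer}
\[
B\equiv\{(i,y):-b_i<y\le0\},\qquad |B|=r .
\]
The powers of $w$ in $H_{ij}$ lie in $[-b_j,b_i]$. Hence $\bH$ couples the half-line $y\ge1$ only to itself and to $B$. For $\psi\in\cS$ put
\[
\xi\equiv\psi|_B,\qquad \pi\equiv(\bH\bP\psi)|_B,\qquad \xi_\pm\equiv\xi\pm i\pi .
\]
The \emph{current} is the form
\[
J(\psi,\psi')\equiv2i\langle\psi,[\bH,\bP]\psi'\rangle
=2i\big(\langle\xi,\pi'\rangle-\langle\pi,\xi'\rangle\big)
=\langle\xi_+,\xi_+'\rangle-\langle\xi_-,\xi_-'\rangle .
\]
The open boundary condition is the Lagrangian $\cD\equiv\{\xi=0\}$, the graph of $U=-1$.

\begin{lem}\label{lem:edge}
The map $\psi\mapsto(\xi,\pi)$ identifies $\cS$ with $\C^{2r}$. The current is invariant under $\bT$, the subspace $\Lambda$ is Lagrangian, and $\wind\Lambda(\cdot,0)=\pm\Ch(H)$.
\end{lem}
\begin{proof}
If $\xi=0$, then $(\bH-\epsilon)\bP\psi=\pi$. If also $\pi=0$, then $\bP\psi$ is a solution vanishing on a half-line, so $\bP\psi=0$ and hence $\psi=0$. This proves the first claim. Translating $\bP$ changes it by a projector $\bm Q$ onto finitely many sites, and $\langle\psi,[\bH,\bm Q]\psi'\rangle=0$ for solutions. So $J$ is invariant, and it vanishes on decaying solutions.

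Let $\phi$ be an eigenvector of the half-line operator $\bP\bH\bP$, with eigenvalue $\epsilon$. Then $\pi=(\bH-\epsilon)\phi$ is supported in $B$. Let $\psi\in\cS$ have data $(0,\pi)$. The sequence $\bP\psi-\phi$ is a solution vanishing on a half-line, so $\bP\psi=\phi$. Thus $\bP$ maps $\Lambda\cap\cD$ isomorphically onto the eigenspace. In other words, the multiplicity of $\epsilon$ equals the multiplicity of $-1$ as an eigenvalue of the unitary $U(z,\epsilon)$ of $\Lambda$.

Next let $\psi(\epsilon)\in\Lambda(z,\epsilon)$ have fixed $\xi_+\neq0$. Its derivative obeys $(\bH-\epsilon)\dot\psi=\psi$, so
\[
\langle\xi_+,U^\dagger\dot U\xi_+\rangle=-J(\psi,\dot\psi)=2i\|\bP\psi\|^2 .
\]
The eigenvalues of $U$ therefore turn strictly counterclockwise as $\epsilon$ increases.

Cut $\TT$ into arcs, on each of which some small $\epsilon_l>0$ is not an eigenvalue of $\bP\bH\bP$. Around each rectangle $\text{arc}\times[0,\epsilon_l]$, the net number of passages of eigenvalues of $U$ through $-1$ is zero. There are none on the top side, and the vertical sides count the eigenvalues of $\bP\bH\bP$ between $0$ and $\epsilon_l$. Summing over arcs shows that $\wind\Lambda(\cdot,0)$ is, up to sign, the spectral flow of $\bP\bH\bP$ through zero as $z$ goes around $\TT$. The bulk-boundary correspondence \cite{KRS,PS} states that this spectral flow is $\pm\Ch(H)$.
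\end{proof}

From now on $\epsilon=0$.

\subsection{A current-reversing symmetry}

\begin{lem}\label{lem:f}
Let $\Sigma$ be a compact connected Riemann surface of genus $g$, with a fixed-point-free antiholomorphic involution $p\mapsto\bar p$. Write $f^*(p)\equiv\overline{f(\bar p)}$. There is a meromorphic function $f$ on $\Sigma$ with
\[
ff^*=-1,\qquad \deg f\le g+1 .
\]
Its poles may be taken simple and outside any prescribed set of measure zero.
\end{lem}
\begin{proof}
Witt's theorem \cite{Witt} says that $-1$ is a sum of two squares in the function field of a real curve without real points. So $f_0f_0^*=-1$ for some $f_0$. If $D$ is its polar divisor, then
\begin{equation}\label{eq:quat}
\operatorname{div}f_0=\bar D-D .
\end{equation}
For any divisor $D$ obeying Eq.~\eqref{eq:quat}, the antilinear map $js\equiv f_0s^*$ preserves the Riemann--Roch space $L(D)$, and $j^2=-1$. Hence $\dim L(D)$ is even.

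Equation~\eqref{eq:quat} survives the addition to $D$ of any integer multiple of $p+\bar p$. Adding a large multiple and using the Riemann--Roch theorem gives $\deg D\equiv g+1\pmod2$. We may therefore arrange $\deg D=g+1$. Then $L(D)$ contains some $s\ne0$, and $f=js/s$ has the required properties.

Finally, $(f-a)/(1+\bar af)$ has the same properties for each $a\in\C$. Its poles are as stated for almost every $a$.
\end{proof}

Apply the lemma to the Fermi curve. We take the poles of $f$ to be simple, to lie in $\Sigma^\circ$ with $|z|\neq1$, and to avoid the ramification points of $z$.

\begin{thm}\label{thm:symmetry}
For a generic insulator there is a real-analytic loop of maps $\Phi(z):\cS\to\cS$ that multiplies each Bloch wave $\{w^yu\}_{y\in\Z}\in\cS$ by $f(z,w)$. It commutes with $\bT$, reverses the current, and satisfies
\[
\wind(\Phi\cD)=\pm2\Ch(H).
\]
\end{thm}
\begin{proof}
Since $\Sigma^\circ$ is smooth, $f$ extends holomorphically to a neighborhood in $\C^2$ of the points above a given $z\in\TT$. Define $\Phi(z)=f(z,\bT)$ on $\cS$ by the holomorphic functional calculus. For all but finitely many $z$ the roots of $F(z,\cdot)$ are simple, and the Bloch waves form a basis of $\cS$. By continuity, $\Phi$ does not depend on the extension. It commutes with $\bT$, so it preserves $\Lambda$.

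Since $J$ is invariant under $\bT$, the Bloch waves at two points $p,q$ above $z$ are $J$-orthogonal unless $q=\bar p$. In that case $\Phi$ multiplies their pairing by $\overline{f(p)}f(\bar p)=-1$. Thus $\Phi$ reverses $J$, and Lemmas~\ref{lem:lagr}(i) and~\ref{lem:edge} finish the proof.
\end{proof}

\subsection{An exact count from the boundary matrix}

The intersections of $\Phi\cD$ with $\cD$ are detected by an $r\times r$ \emph{boundary matrix}. For $\alpha=(i,y_\alpha)$ and $\beta=(j,y_\beta)$ in $B$, put
\begin{equation}\label{eq:K}
K^f_{\alpha\beta}(z)\equiv\sum_{w\in\C^*:\,F(z,w)=0}f(z,w)\,\frac{w^{y_\alpha-y_\beta}\,(\adj H)_{ij}}{w\,\partial_wF}.
\end{equation}
Thus $K^f_{\alpha\beta}\,dz/z$ is the trace, under the map $z:\Sigma\to\PP^1$, of the form $f\theta_{\alpha\beta}$, where
\[
\theta_{\alpha\beta}\equiv w^{y_\alpha-y_\beta}(\adj H)_{ij}\,\Omega .
\]
In particular, $K^f$ is a rational function of $z$.

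\begin{lem}\label{lem:K}
(i) For $z\in\TT$, $\dim(\Phi\cD\cap\cD)=r-\rank K^f(z)$.

(ii) Every minor of $K^f$ that is not identically zero has at most $\deg f$ zeros in $\C^*$, counted with multiplicity.
\end{lem}
\begin{proof}
(i) For $\beta=(j,y_\beta)\in B$, define sequences
\[
(\chi_\beta^\pm)_{i,y}\equiv\frac1{2\pi i}\oint w^{y-y_\beta}(H^{-1})_{ij}\,\frac{dw}w ,
\]
integrating over a very large circle for $+$ and a very small one for $-$. Both satisfy $\bH\chi^\pm_\beta=\delta_\beta$. By Eq.~\eqref{eq:leading}, $\chi_\beta^+$ vanishes for $y\le0$, and $\chi^-_\beta$ vanishes for $y>-b_i$. So $\chi_\beta\equiv\chi_\beta^+-\chi_\beta^-$ is the solution with data $(0,\delta_\beta)$, and the $\chi_\beta$ form a basis of $\cD$.

When the roots are simple, the residue theorem expands $\chi_\beta$ in Bloch waves and gives $(\Phi\chi_\beta)_\alpha=K^f_{\alpha\beta}$. This identity extends to all $z\in\TT$ by continuity, and (i) follows.

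(ii) The exponents of $(\adj H)_{ij}$ lie in $\sum_{l\ne j}\Delta_l-\sum_{l\ne i}\Delta_l$. For each $\alpha=(i,y_\alpha)\in B$ choose a point $c_\alpha=(x_\alpha,\frac12-y_\alpha)\in\Delta_i$. Adding $c_\beta-c_\alpha$ to an exponent of $(\adj H)_{ij}$ gives a point of $\cP$ whose height lies in $[-r+1,r-1]$. We now apply Eq.~\eqref{eq:orders} at the points of $\Sigma\setminus\Sigma^\circ$.

Those above $z\in\C^*$ belong to horizontal edges. There $\theta_{\alpha\beta}$ is holomorphic, by the bound on the height. The trace of a holomorphic form is holomorphic, so the poles of $K^f$ in $\C^*$ come only from the poles of $f$. Each of these contributes a simple pole with a residue of rank at most one, because $\adj H$ has rank one on $\Sigma^\circ$. Hence a minor has at most $\deg f$ poles in $\C^*$.

At the points above $z=0$ and $z=\infty$, the form $dz/z$ has a simple pole. So $|z|^{c_x}|w|^{c_y}/|w\partial_wF|$ is bounded there for every $c\in\cP$. This gives $K^f_{\alpha\beta}=O(|z|^{x_\alpha-x_\beta})$ at both ends. A minor is thus $O(|z|^a)$ at $0$ and at $\infty$ with the same $a$, and its orders at these two points have non-negative sum. It has therefore no more zeros than poles in $\C^*$.
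\end{proof}

\begin{thm}\label{thm:genus}
Every insulator that has a shape of genus $g$ satisfies $|\Ch(H)|\le(g+1)/2$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:generic} we may assume that $H$ is generic. Let $\rho$ be the maximal rank of $K^f$, and choose a non-zero $\rho\times\rho$ minor. At each $z\in\TT$ it vanishes to order at least $\rho-\rank K^f(z)$. Theorem~\ref{thm:symmetry} and Lemmas~\ref{lem:lagr}(ii) and~\ref{lem:K} give
\begin{equation}\label{eq:count}
2|\Ch(H)|=|\wind(\Phi\cD)|\le\sum_{z\in\TT}\big(\rho-\rank K^f(z)\big)\le\deg f\le g+1 .\qedhere
\end{equation}
\end{proof}

\section{Extremal insulators}\label{sec:extremal}

Fix $m,n\ge1$, and put $N\equiv m+n$ and $\gamma\equiv(m-1)(n-1)$. We first build a nearest-neighbor semimetal with one nodal line and $\gamma$ isolated nodes. We then open a gap by an on-site perturbation. Each node contributes one unit to the Chern number at first order. At second order it contributes another unit, by winding the gap along the nodal line.

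\subsection{A semimetal from a rational curve}

Let
\[
X_0=t^m+ic,\quad X_1=t^m-ic,\quad Y_0=(1+t)^n+i(1-t)^n,\quad Y_1=(1+t)^n-i(1-t)^n,
\]
where $c>0$ is chosen so that $X_0$ and $Y_0$ are coprime. Put $X=X_1/X_0$, $Y=Y_1/Y_0$ and $Q=X_0Y_0$. Consider the map $\nu=(X,Y):\PP^1\to\PP^1\times\PP^1$. Its components are M\"obius transforms of $t^m$ and $\eta(t)^n$, where $\eta(t)=(1+t)/(1-t)$. The first can ramify only at $0,\infty$ and the second only at $\pm1$, so $\nu$ is an immersion.

If $\nu(s)=\nu(t)$ with $s\ne t$, then $|s|=|t|$ and $|\eta(s)|=|\eta(t)|$, which forces $s=\bar t$. Moreover $\nu(t)\in\TT^2$ if and only if $t^m$ and $\eta(t)^n$ are real, that is, if and only if $\nu(t)=\nu(\bar t)$. Off the real axis, these two conditions define $m-1$ lines through $0$ and $n-1$ circles through $\pm1$. Each line meets each circle twice. This gives $2\gamma$ points $t_j,\bar t_j$, with $\operatorname{Im}t_j>0$. Hence the image of $\nu$ meets $\TT^2$ in an embedded circle $\Gamma=\nu(\R\cup\infty)$ and in $\gamma$ isolated \emph{nodes} $\nu(t_j)=\nu(\bar t_j)$.

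Let $e(t)=(1,t,\dots,t^{N-1})^T$. Define a symmetric $N\times N$ matrix $S(z,w)$ by
\begin{align}
e(s)^TSe(t)&=Q(s)Q(t)\,\frac{(X(s)-z)(Y(t)-w)-(X(t)-z)(Y(s)-w)}{s-t}\label{eq:S1}\\
&=Y_0(s)B_X(s,t)\,(Y_1-wY_0)(t)-X_0(s)B_Y(s,t)\,(X_1-zX_0)(t).\label{eq:S2}
\end{align}
Here $B_X(s,t)=[X_1(s)X_0(t)-X_0(s)X_1(t)]/(s-t)$ is the Bezoutian, whose $m\times m$ coefficient matrix is invertible, and $B_Y$ is defined likewise.

By Eq.~\eqref{eq:S2}, $S=S_0+zS_x+wS_y$ with $\rank S_x=n$ and $\rank S_y=m$. Since $X_0,Y_0$ are coprime, the same equation shows that $S$ is a constant invertible matrix times the Sylvester matrix of $X_1-zX_0$ and $Y_1-wY_0$. Hence $\Ker S(z,w)$ has the basis $\{e(t):\nu(t)=(z,w)\}$. Polynomials are read as binary forms, so that $t=\infty$ is an ordinary point. The semimetal acts on $\C^2\otimes\C^N$ and is
\[
H_0\equiv\begin{bmatrix}0&S\\S^\dagger&0\end{bmatrix}=\sigma_+\otimes S+\sigma_-\otimes S^\dagger .
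\]

We need the first variation $\delta S$ under a change of momentum $\delta k$ at a point $\nu(t)\in\TT^2$. By Eq.~\eqref{eq:S1},
\begin{equation}\label{eq:ell}
e(t)^T\delta S\,e(t)=iQ^2\big(XY'\,\delta k_x-X'Y\,\delta k_y\big)\equiv\ell_t(\delta k),\qquad
e(\bar t_j)^T\delta S\,e(t_j)=0 .
\end{equation}
The two coefficients of $\ell_t$ are real polynomials in $t$. For real $t$, the form $\ell_t$ is non-zero and annihilates the tangent to $\Gamma$. At $t_j$, the ratio of its coefficients is a non-zero real multiple of $t_j^{-1}-t_j\notin\R$. So $\kappa\equiv\ell_{t_j}(\delta k)$ is a complex coordinate on $\TT^2$ near the $j$th node.

\subsection{The effective Hamiltonians}

Let $H_\mu=H_0+\mu V+\mu^2V'$, with $\mu>0$ and with $V,V'$ constant and Hermitian. Write $V(s,t)$ for the $2\times2$ matrix $(1\otimes e(s)^T)V(1\otimes e(t))$, and similarly for $V'$. We require $V(t,t)\equiv0$. The Hermitian matrices $M(t)\equiv V(\bar t,t)$, for $t\in\{t_j,\bar t_j\}$, are called the \emph{masses}.

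\begin{lem}\label{lem:masses}
The $2\gamma$ masses can be prescribed arbitrarily, subject to $V(t,t)\equiv0$.
\end{lem}
\begin{proof}
A line or circle in the $t$-plane is the zero set of a real-valued polynomial of degree at most one in each of $\bar t$ and $t$. Pick one of the $2\gamma$ points; it lies on exactly one of the lines and one of the circles above. Multiply the equations of the real axis, of the other $m-2$ lines, and of the other $n-2$ circles. Multiply also by the equation of a line that misses the chosen point and contains the second intersection of its line and circle.

The product has degree at most $N-2$ in each variable, so it equals $e(\bar t)^Tv\,e(t)$ for a Hermitian matrix $v$. It vanishes on the real axis, and at all of the $2\gamma$ points except the chosen one. Tensor these matrices $v$ with Hermitian $2\times2$ matrices and add.
\end{proof}

Near the $j$th node, take the Schur complement of $H_\mu$ onto $\C^2\otimes\operatorname{Span}\{e(t_j),e(\bar t_j)\}$. By Eq.~\eqref{eq:ell}, as a Hermitian form it equals
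\begin{equation}\label{eq:node}
\begin{bmatrix}\mu M(t_j)&\bar\kappa\,\sigma_x\\ \kappa\,\sigma_x&\mu M(\bar t_j)\end{bmatrix}+O(|\kappa|^2+\mu^2).
\end{equation}
Near $\Gamma$, use tubular coordinates $(t,h)$, where $h$ is the value of $\ell_t/\|e(t)\|^2$ on the normal displacement. The Schur complement onto $\C^2\otimes e(t)/\|e(t)\|$ is
\begin{equation}\label{eq:line}
h\,\sigma_x+\mu^2\,\frac{W(t)}{\|e(t)\|^2}+O(h^2+\mu|h|+\mu^3),
\end{equation}
where
\[
W(t)=V'(t,t)-Z(t)-Z(\bar t)^\dagger,\qquad
Z(t)=(1\otimes e(t)^T)\,V\,\big(\sigma_-\otimes S(\nu(t))^{-1}\big)\,V\,(1\otimes e(t)).
\]
The inverse is taken on the range of $S$, modulo its kernel. Because $V(t,t)=0$, this defines $Z$ as a rational function of complex $t$. Since $W/\|e\|^2$ is smooth on $\R\cup\infty$, we have $W=O(t^{2N-2})$ at infinity.

\begin{lem}\label{lem:W}
The finite poles of $W$ are at most simple and lie among the $t_j,\bar t_j$. There are constants $\lambda_j\ne0$, independent of $V$ and $V'$, such that
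\[
\Res_{t_j}W=-\lambda_j^{-1}M(\bar t_j)\,\sigma_x\,M(t_j).
\]
By choice of $V'$, the polynomial part of $W$ can be any polynomial of degree at most $2N-2$ with Hermitian coefficients.
\end{lem}
\begin{proof}
Away from the $t_j,\bar t_j$, the Sylvester matrix at $\nu(t)$ has corank one. So the linear system that defines $Z$ has locally holomorphic solutions. This remains true at a pole of $X$ or $Y$. Indeed, dividing the corresponding equations by $X$ or $Y$ makes the system holomorphic, and its corank is still one.

Near $t_j$, the symmetric form $S(\nu(t))$ descends to the quotient by $e(t)$. At $t=t_j$ the quotient form has kernel spanned by $e(\bar t_j)$. On that vector its derivative is
\[
\lambda_j=\ell_{\bar t_j}(k'(t_j)),\qquad k'\equiv-i\,(X'/X,\;Y'/Y).
\]
The function $k'$ has real coefficients, and $k'(\bar t_j)$ spans the kernel of $\ell_{\bar t_j}$ in $\C^2$. This vector is not parallel to its conjugate, so $\lambda_j\ne0$. The inverse of the quotient form thus has a simple pole with residue $e(\bar t_j)e(\bar t_j)^T/\lambda_j$. Arguing in the same way at $\bar t_j$, we get
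\[
\Res_{t_j}Z=\lambda_j^{-1}M(\bar t_j)\sigma_-M(t_j),\qquad
\Res_{\bar t_j}Z=\bar\lambda_j^{-1}M(t_j)\sigma_-M(\bar t_j).
\]
These give the residue of $W$. Finally, $V'(t,t)$ ranges over all polynomials of the stated kind.
\end{proof}

\subsection{Opening the gap}

\begin{thm}\label{thm:construction}
Every integer of modulus at most $mn+(m-1)(n-1)$ is the Chern number of an insulator $h_0+(h_xz+h_yw+\text{\rm h.c.})$ with $2(m+n)$ bands, $\rank h_x=n$ and $\rank h_y=m$.
\end{thm}
\begin{proof}
\emph{Choice of the perturbation.} Let
\begin{equation}\label{eq:phi}
\varphi(t)=\frac{p(t)}{\prod_j(t-t_j)},
\end{equation}
where $p$ has degree $2N-2+\gamma$ and no real zeros. Suppose that $l$ of its zeros lie in the lower half-plane. Then $\varphi/\|e\|^2$ is a non-vanishing loop on $\R\cup\infty$, with winding number $N-1-l$. Since $N-1+\gamma=mn$, this winding number can be made equal to $-u$ for any $u\in\{0,1,\dots,mn\}$.

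Let $|\pm\rangle$ be the eigenvectors of $\sigma_x$, and put $W_*(t)=\varphi(t)|+\rangle\langle-|+\overline{\varphi(\bar t)}\,|-\rangle\langle+|$. We approximate $W_*$ by $W$ while keeping the masses definite. For $\varepsilon>0$, consider the matrix
\[
-\lambda_j\big(\Res_{t_j}\varphi\big)\,|+\rangle\langle-|\,\sigma_x-\varepsilon|+\rangle\langle+|-2\varepsilon|-\rangle\langle-| .
\]
It is triangular with distinct negative eigenvalues, so it equals $GDG^{-1}$ with $D$ diagonal and negative. Choose signs $s_j=\pm1$, and use Lemma~\ref{lem:masses} to set
\[
M(t_j)=s_j\,\sigma_x(GG^\dagger)^{-1}\sigma_x,\qquad M(\bar t_j)=s_j\,GDG^\dagger .
\]
The two masses at each node are definite, with opposite signs. By Lemma~\ref{lem:W}, the residues of $W$ and $W_*$ differ by $O(\varepsilon)$, and we can make their polynomial parts equal. Fix $\varepsilon$ so small that $\|W-W_*\|\le|\varphi|/2$ on the real axis.

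\emph{The gap.} On the real axis $W_*$ anticommutes with $\sigma_x$. So the main term of Eq.~\eqref{eq:line} has an inverse of norm $O(1/(|h|+\mu^2))$. Because the masses are definite with opposite signs, the main term of Eq.~\eqref{eq:node} has an inverse of norm $O(1/(|\kappa|+\mu))$.

Let $\mathcal U$ be the disjoint union of a thin annulus around $\Gamma$ and small discs around the nodes. For small $\mu$, the error terms in Eqs.~\eqref{eq:node} and~\eqref{eq:line} can be scaled to zero on $\mathcal U$ without losing invertibility. Outside $\mathcal U$, the matrix $H_0$ is uniformly invertible. Hence $H_\mu$ is an insulator for small $\mu$.

\emph{The Chern number.} Let $\tilde H_\mu=-\sigma_zH_\mu\sigma_z$, so that $\tilde H_0=H_0$ and $\Ch(\tilde H_\mu)=-\Ch(H_\mu)$. Outside $\mathcal U$, the segment from $H_\mu$ to $\tilde H_\mu$ consists of invertible matrices. So $2\Ch(H_\mu)$ is a sum of Chern numbers over the doubles of the components of $\mathcal U$. On each double we use $H_\mu$ on one copy, $\tilde H_\mu$ on the oppositely oriented copy, and the segment along the seam.

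This family is congruent to the direct sum of its Schur complement and the complementary block. That block is homotopic to its value at $\mu=0$, which is the same on both copies, so it contributes nothing. We are left with the main terms of Eqs.~\eqref{eq:node} and~\eqref{eq:line}.

On the annulus, deform $W$ linearly to $W_*$. The result is a two-band model. Its unit vector runs from one pole of the sphere to the other as $h$ increases, and its azimuth is $\pm\arg\varphi$. The other copy carries the mirror image of this model. The double therefore contributes $2s_0u$, where the sign $s_0$ is fixed by the orientation.

On the $j$th disc, deform the masses to $s_j$ and $-s_j$ times the identity. Then Eq.~\eqref{eq:node} becomes two Dirac cones with the same chirality and mass, and the other copy has the opposite mass. The double contributes $\pm2$, and the sign changes with $s_j$.

Consequently $s_0\Ch(H_\mu)=u+\sum_j(\pm1)$, where $u\in\{0,\dots,mn\}$ and the $\gamma$ signs are at our disposal. These numbers include $0,1,\dots,mn+\gamma$. Replacing $H_\mu$ by $-H_\mu$ gives their negatives.
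\end{proof}

\section{Applications}\label{sec:app}

\subsection{Hopping matrices of given rank}

For $v\in\Z^2$, let $\gcd(v)$ be the greatest common divisor of its coordinates.

\begin{thm}\label{thm:ranks}
Let $\mathcal V\subset\Z^2\setminus\{0\}$ be a finite set that spans $\R^2$. Let
\[
H=h_0+\sum_{v\in\mathcal V}\big(h_ve^{ik\cdot v}+h_v^\dagger e^{-ik\cdot v}\big)
\]
be an insulator with any number of bands and with $\rank h_v\le r_v$, where $r_v\ge1$. Then
\begin{equation}\label{eq:zono}
|\Ch(H)|\le1+2\sum_{\{v,v'\}\subset\mathcal V}r_vr_{v'}\,|\det(v,v')|-\sum_{v\in\mathcal V}r_v\gcd(v).
\end{equation}
For $\mathcal V=\{(1,0),(0,1)\}$ this is Eq.~\eqref{eq:main}, and every integer that satisfies it is attained with $2(r_x+r_y)$ bands.
\end{thm}
\begin{proof}
Replacing $v$ by $-v$ where needed, we may assume $v_y\ge0$. Add a large constant block to $H$, and write $h_v=U_vW_v^\dagger$, where $U_v$ has $r_v$ columns. After a small perturbation the columns of all the $U_v$ together are linearly independent. A congruence turns them into distinct coordinate vectors.

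Now $H$ has the shape in which $\Delta_i$ is the segment $[0,v]$ for the $r_v$ orbitals that belong to $v$, and $\Delta_i=\{0\}$ for the rest. The polygon $\cP=\sum_vr_v[-v,v]$ has area $4\sum_{\{v,v'\}}r_vr_{v'}|\det(v,v')|$, and its boundary contains $4\sum_vr_v\gcd(v)$ lattice points. Pick's formula and Theorem~\ref{thm:genus} give Eq.~\eqref{eq:zono}. The last claim is Theorem~\ref{thm:construction}.
\end{proof}

For $r_x=r_y=1,2,3,4$ the maxima are $1,5,13,25$. A Hermitian corner modification that depends continuously on $k_x$ does not change the spectral flow. So these are also the largest net numbers of chiral edge modes under any such boundary condition.

\subsection{Given number of bands and hopping range}

\begin{thm}\label{thm:range}
Let $\Delta=-\Delta$ be a convex lattice polygon with area $A>0$ and with $b$ lattice points on its boundary. Let $\Ch_{\max}(d,\Delta)$ be the largest Chern number of a $d$-band insulator whose exponents lie in $\Delta$.
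\begin{itemize}
\item[(i)] $\Ch_{\max}(d,\Delta)\le\frac12Ad^2-\frac14bd+1$.
\item[(ii)] If $\Delta$ lies in the strip $|v_y|\le1$, this bound can be lowered by $d$.
\item[(iii)] For $\Delta=[-R_x,R_x]\times[-R_y,R_y]$ and even $d$,
\[
\tfrac32\,(d^2-3d+4)\,R_xR_y\le\Ch_{\max}(d,\Delta)\le2d^2R_xR_y-d(R_x+R_y)+1 .
\]
For odd $d\geq3$, the lower bound holds with $d-1$ in place of $d$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Take every $\Delta_i$ equal to the same vertical translate of $\frac12\Delta$. Then $\cP=d\Delta$, and Theorem~\ref{thm:genus} and Pick's formula apply.

(ii) Take $H$ generic. Now $r=d$ and $\theta_{ij}=(\adj H)_{ij}\Omega$. These forms are holomorphic on all of $\Sigma$, because $(d-1)\Delta$ lies in the interior of $d\Delta$. Hence $K^f$ vanishes at $z=0$ and at $z=\infty$. If $\det K^f\not\equiv0$, it has at most $g+1-2d$ zeros in $\C^*$, and the count in Eq.~\eqref{eq:count} gives the claim.

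It remains to choose $f$ in Lemma~\ref{lem:f} with $\det K^f\not\equiv0$. For any non-constant meromorphic $f$, this condition says that $f(z,\bT)\cD\cap\cD=0$ for almost all $z\in\TT$. It is therefore unchanged by M\"obius transformations of $f$. Consider the divisor classes of degree $g+1$ whose complete linear system is a pencil without base points. They form a connected Zariski open set $\mathcal O\subset\operatorname{Pic}^{g+1}(\Sigma)$, and the condition fails on an analytic subset $\mathcal A\subset\mathcal O$.

We show that $\mathcal A\neq\mathcal O$. Take a general $z_0$, and let $\Theta_p$ be the rank-one matrix that multiplies $f(p)$ in Eq.~\eqref{eq:K}, for $p$ above $z_0$. By the residue theorem, $\sum_pw(p)\Theta_p=H^+(z_0)^{-1}$. The Cauchy--Binet formula then yields a set $I$ of $d$ points for which $\sum_{p\in I}\Theta_p$ is invertible. These $\Theta_p$ are linearly independent, so $I$ imposes independent conditions on holomorphic forms.

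Add $g+1-d$ general points to $I$, obtaining a divisor $D'$. For every $p\in D'$, the divisor $D'-p$ has degree $g$ and is non-special. Hence $[D']\in\mathcal O$, and some $f$ has polar divisor exactly $D'$. For this $f$, the determinant $\det K^f$ has a pole of order $d$ at $z_0$. Thus $[D']\notin\mathcal A$.

Finally, the divisor $D$ in the proof of Lemma~\ref{lem:f} may be replaced by $D+E+\bar E$, for any $E$ of degree zero. These classes fill a totally real torus of real dimension $g$ in the $g$-dimensional complex torus $\operatorname{Pic}^{g+1}(\Sigma)$. No open piece of it lies in a proper analytic subset, so it meets $\mathcal O\setminus\mathcal A$.

(iii) The upper bound is (i). For the lower bound, consider
\[
\mathbf q(k)=\big(\sin k_x\cos k_y,\ \cos k_x\sin k_y,\ 2\cos k_x+2\cos k_y-2\cos k_x\cos k_y-1\big).
\]
The first two components vanish together on $\{0,\pi\}^2$, where their Jacobian is $1$, and at the points $(\pm\frac\pi2,\pm\frac\pi2)$. The third is positive at $(0,0)$, $(0,\pi)$ and $(\pi,0)$, and negative at the other five points. So $\mathbf q/|\mathbf q|$ has degree $3$. Substitute $\mathbf q(R_xk_x,R_yk_y)$ into an extremal pencil of Theorem~\ref{thm:sphere}. This multiplies its charge by $3R_xR_y$. For odd $d$, add a constant band.
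\end{proof}

Table~\ref{tab} lists the three most common instances of (ii).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
Hopping & Bound on $|\Ch|$ & Equality for $d=2$, with $H=\mathbf q\cdot\bm\sigma$\\ \hline
Square, first neighbors & $(d-1)^2$ & $(\sin k_x,\sin k_y,1-\cos k_x-\cos k_y)$\\
Triangular, first neighbors & $\frac12(d-1)(3d-2)$ & $(\cos k_x,\cos k_y,\cos(k_x+k_y))$\\
Square, first and second neighbors & $(d-1)(2d-1)$ & $\mathbf q$ from the proof of (iii)\\ \hline
\end{tabular}
\caption{\label{tab}Upper bounds for insulators with $d$ bands and short-range hopping.}
\end{table}

\section{Summary and Outlook}

The evanescent Bloch waves of a generic planar insulator admit a symmetry that is built from the translations and reverses the current. The Chern number is half the winding that this symmetry imposes on the open boundary condition, up to sign. Since the symmetry can be chosen with degree at most $g+1$, the Chern number is at most $(g+1)/2$. This bound is attained for nearest-neighbor hopping of all ranks on the square lattice. Its analogue is attained for linear crossings of every even number of bands.

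Several questions remain open. For a fixed range and many bands, the coefficient of $d^2R_xR_y$ lies between $3/2$ and $2$, and we do not know its value. We have not shown that Eq.~\eqref{eq:zono} is sharp for three or more hopping directions. Our proofs also need a true spectral gap. They do not cover bands that are separated at each momentum but overlap in energy, because the Fermi curve then has real points.

\section{Appendix: Linear band crossings}

Let $H(q)=q_0A_0+q_1A_1+q_2A_2$, with Hermitian $d\times d$ matrices $A_a$, be invertible for all $q\in\R^3\setminus\{0\}$. Since $H(-q)=-H(q)$, its signature is $(r,r)$ and $d=2r$ is even. Its \emph{charge} is the Chern number of its negative spectral bundle over the unit sphere.

\begin{thm}\label{thm:sphere}
For every even $d\geq 2$, the largest modulus of the charge of such a pencil is $\frac12(d-1)(d-2)+1$.
\end{thm}

\begin{proof}
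\emph{Upper bound.} As in Lemma~\ref{lem:generic}, we may assume that $\Sigma=\{\det H=0\}\subset\PP^2$ is a smooth curve of degree $d$. It has genus $g=\frac12(d-1)(d-2)$ and no real points. Let $J=\langle\cdot,A_2\,\cdot\rangle$. For $(q_0,q_1)$ on the unit circle, the matrix $T=-A_2^{-1}(q_0A_0+q_1A_1)$ is $J$-self-adjoint. Its eigenvalues $\lambda$ correspond to the points $[q_0:q_1:\lambda]$ of $\Sigma$, so they are not real. Its spectral subspace $\Lambda$ for the upper half-plane is therefore Lagrangian.

Because $\Lambda$ is $T$-invariant, the form $H(q)$ vanishes on it along the whole meridian through $(q_0,q_1,0)$. So along that meridian the negative subspace of $H(q)$ projects isomorphically onto $\C^d/\Lambda$. In coordinates in which $J$ is standard, this identifies the fibres at the two poles by minus the unitary of $\Lambda$. The charge is therefore $\pm\wind\Lambda$.

Take $f$ from Lemma~\ref{lem:f}. Choose its poles to be simple and to lie at points where the projection to $[q_0:q_1]$ is unramified and non-real. Put $\Phi=f([q_0:q_1:T])$. As in Theorem~\ref{thm:symmetry}, on the circle $\Phi$ preserves $\Lambda$ and reverses $J$.

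The matrix $\Phi$ is a rational function of $[q_0:q_1]\in\PP^1$. Its only poles come from those of $f$, and each of these contributes a simple pole with a rank-one residue. For a fixed Lagrangian $\cD$, every non-zero minor of the induced map $\cD\to\C^d/\cD$ thus has at most $g+1$ zeros on $\PP^1$. The circle covers the real projective line twice, so Lemma~\ref{lem:lagr} gives $2|\wind\Lambda|\le2(g+1)$.

\emph{Attainment.} We repeat the construction of Sec.~\ref{sec:extremal}, with $N=d/2$ and
\[
P(t)=\big(1,\,t^N,\,(1-t)^N\big),\qquad e(s)^TS(q)e(t)=\frac{\det[q,P(s),P(t)]}{s-t}.
\]
The map $P:\PP^1\to\PP^2$ is an immersion. If $P(s)=P(t)$ with $s\ne t$, then $|s|=|t|$ and $|1-s|=|1-t|$, so $s=\bar t$. The non-real points with $P(t)$ real are the $t_j,\bar t_j$ determined by
\[
\arg t_j=\pi a/N,\qquad \arg(1-t_j)=-\pi b/N,\qquad a,b\ge1,\quad a+b<N .
\]
Hence there are $\gamma=\frac12(N-1)(N-2)$ nodes.

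The matrix $S(q)$ is the Bezoutian of the two polynomials obtained by projecting $P$ along $q$. It is real symmetric for real $q$, and its kernel has the basis $\{e(t):P(t)\parallel q\}$. Equation~\eqref{eq:ell} holds with $\ell_t(\delta q)=\det[\delta q,P'(t),P(t)]$. At $t_j$ the ratio $P_2'/P_1'$ is a non-zero real multiple of $t_j/(1-t_j)\notin\R$. So $\ell_{t_j}$ is again a complex coordinate near the node, and $\lambda_j=\ell_{\bar t_j}(P'(t_j))\neq0$.

Put $H_\mu(q)=\sigma_x\otimes S(q)+\mu V(q)+\mu^2V'(q)$, with $V$ and $V'$ Hermitian and linear in $q$. Define $V(s,t)$, the masses and $W(t)$ as before, evaluating all matrices at $q=P(t)$.

For a complex $N\times N$ pencil $v(q)$, the polynomial $e(s)^Tv(P(t))e(t)$ can be any polynomial of degree less than $N$ in $s$ and less than $2N$ in $t$. The $2\gamma$ points $(s,t)=(\bar t,t)$ lie on the lines $s=\omega t$, with $\omega^N=1$ and $\omega\ne1$, and each line holds $N-2$ of them. The polynomials
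\[
p(t)\,\frac{s^N-t^N}{s-\omega t},\qquad \deg p\le N-3,
\]
vanish on the diagonal and on the other lines, and take arbitrary values at the points of the given line. Passing to Hermitian parts proves Lemma~\ref{lem:masses} in this setting. Lemma~\ref{lem:W} holds with the same proof, except that the degree $2N-2$ becomes $3N-2$.

In Eq.~\eqref{eq:phi}, take $p$ of degree $3N-2+\gamma$, with all its zeros in the lower half-plane. Then $\arg\varphi$ changes by $-\pi(3N-2+2\gamma)$ along the real axis. On the sphere, the nodal curve consists of the two arcs $\pm P(t)/|P(t)|$, and each node appears at two antipodal points. The antipodal map reverses both the orientation and the sign of $H_\mu$, so antipodal pieces contribute equally.

The computation in Theorem~\ref{thm:construction} now gives $\pm(3N-2+2\gamma)$ from the nodal curve. It gives $\pm2$ from each antipodal pair of nodes, with signs at our disposal. The charge can therefore have modulus
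\[
3N-2+4\gamma=2N^2-3N+2=\tfrac12(d-1)(d-2)+1 .\qedhere
\]
\end{proof}

\end{document}
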